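\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Spectral Condition for Monte Carlo with a Sign Problem: Polynomial-Time Algorithms for Parity-Symmetric Spins and Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider quantum spins or fermions on sites of bounded dimension, with arbitrary parity-preserving on-site terms and a bilinear coupling between odd operators. We give a classical randomized algorithm for the partition function whenever the operator norm of the coupling matrix is at most a small constant times the larger of the temperature and the smallest on-site gap. The running time is polynomial in the number of sites, the inverse accuracy, and the ratio of the on-site energies to the temperature. No positivity, sparsity, locality or randomness of the couplings is assumed. The algorithm also yields thermal correlation functions and, if the coupling is small compared with the gap, the ground-state energy. The proof decomposes the complex path integral into a probability mixture of complex Gaussians, and samples this mixture by a Markov chain with positive transition probabilities.
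\end{abstract}

\section{Introduction}

This paper concerns the classical computation of $Z=\tr e^{-\beta H}$ for Hamiltonians on $n$ sites of the form
\begin{equation}\label{eq:H}
H=\sum_{i=1}^n H_i-\sum_{i<j}V_{ij},\qquad V_{ij}=\sum_{a,b=1}^p J_{ij}^{ab}\,S_i^aS_j^b .
\end{equation}
Each site carries the space $\CC^q$ and a parity operator, that is, a Hermitian involution. An operator on the site is \emph{even} if it commutes with the parity and \emph{odd} if it anticommutes with it. The $H_i$ are arbitrary even Hermitian operators, and the $S_i^a$ are odd Hermitian operators of norm at most $1$. The $np\times np$ matrix $J$ is Hermitian, with vanishing diagonal blocks. We treat two cases.
\begin{itemize}
\item \emph{Spins.} Operators on different sites commute, and $J$ is real. The basic example has $S_i^1=\sigma_i^x$, $S_i^2=\sigma_i^y$ and $H_i=-h_i\sigma_i^z$.
\item \emph{Fermions.} The $S_i^a$ are the Majorana operators of $p/2$ modes at site $i$, the parity is the fermion parity, and $J$ is purely imaginary. This covers all models with hopping or pairing between sites and interactions within sites, such as the Hubbard model.
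\end{itemize}
The weights in the path integral for $Z$ are in general negative or complex. The usual Monte Carlo methods then have to resolve an exponentially small average phase. This is the \emph{sign problem}, and it is NP-hard in general \cite{TW}.

Efficient algorithms are known when the \emph{row sums} of $|J|$ are small. On graphs of bounded degree, expansion methods approximate the partition function at high temperature \cite{HMS,MH}, the ground-state energy of weakly coupled gapped sites \cite{BDL}, and the partition function of weakly interacting spins at any temperature \cite{MW}. Conditions of the same type appear for path integral Monte Carlo in the sign-free transverse-field Ising model \cite{CS}, and for quantum Gibbs samplers with all-to-all interactions \cite{Be}. Such conditions ignore cancellations between couplings. For a mean-field spin glass, with entries of size $g/\sqrt n$ and random signs, they require $g=O(n^{-1/2})$.

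For classical Ising models this loss was removed by Eldan, Koehler and Zeitouni \cite{EKZ}, following Bauerschmidt and Bodineau \cite{BB}. They showed that Glauber dynamics mixes in polynomial time when $0\preceq\beta J\preceq(1-\epsilon)I$, in any external field, by decomposing the Gibbs measure into rank-one Ising models. The constant $1$ is the computational threshold \cite{GKK}; see \cite{GSZ} for a recent one-sided refinement of the criterion. These arguments begin with a probability measure, and \eqref{eq:H} does not provide one. For noncommuting dense systems there has been progress on particular random ensembles at high temperature: a zero-free disk and an almost efficient classical sampler for quantum $p$-spin models \cite{NA}, and a fast quantum sampler for the SYK model \cite{CZZ}. For fermions, the regime of local hopping and weak interactions is treated in \cite{Chen,HZL}; see also \cite{BMT}.

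Our main result, Theorem~\ref{thm:main}, is a classical randomized approximation scheme for $Z$ under the condition
\begin{equation}\label{eq:cond}
\|J\|\le c\,\max\{1/\beta,\ \Delta\}.
\end{equation}
Here $\|\cdot\|$ is the operator norm and $c>0$ depends only on $p$ and $q$. The number $\Delta\ge0$ is the minimum over $i$ of the difference between the two lowest eigenvalues of $H_i$, counted with multiplicity. The running time is polynomial in $n$, $\beta\max_i\|H_i\|$ and the inverse accuracy. The result holds for every matrix $J$ satisfying \eqref{eq:cond}, and it holds at all temperatures if $\|J\|\le c\Delta$. To our knowledge, it is the first polynomial-time classical algorithm for systems with a sign problem whose hypothesis on the couplings is a bound on the operator norm alone.

The proof has two ideas. First, we write the contribution of each site, over a bounded stretch of imaginary time, as a complex average of Gaussian factors with small ``mass'' matrices. After the Gaussian variables are integrated out, the masses interact through a determinant. The influence of one mass on another is governed by the \emph{square} of a block of a resolvent, and these squares are summable under a bound on the operator norm. So the masses satisfy a condition of Dobrushin type even though the original couplings do not. Second, every function of the masses that we need is holomorphic. On such functions the complex conditional law of one mass acts exactly like a certain probability distribution. Resampling from these distributions gives an ordinary Markov chain, which mixes rapidly and produces bounded estimators.

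Several ingredients have precedents. Complex on-site masses go back to the random walk representation of spin systems \cite{BFS}. Replacing complex weights by probabilities on a complexified space is the idea of the complex Langevin method \cite{Pa,We}. Salcedo \cite{Sa} proposed a heat-bath version and studied it numerically. The correctness of such methods is delicate in general \cite{MSS}, and our contribution here is a choice of variables for which correctness and rapid mixing can be proved. Liu, Wang, Yin and Yu \cite{LWYY} derived zero-freeness from the convergence of a Glauber dynamics with complex transition weights; our transition weights are positive, so the chain can be run. We also use path coupling \cite{BD}, and a version of Lyons' factorial decay of iterated integrals \cite{Ly}.

The result has limitations. The constant $c$ is small and we have not optimized it. The parity assumption is automatic for fermion hopping, but for spins it excludes longitudinal fields and the Heisenberg coupling. In particular, Theorem~\ref{thm:main} does not contain the classical theorem of \cite{EKZ}. We compute partition functions and expectations, and do not sample measurement outcomes.

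Section~\ref{sec:main} states and proves Theorem~\ref{thm:main}. Section~\ref{sec:cons} deals with ground-state energies and correlation functions, and Section~\ref{sec:dec} records the underlying decomposition. Section~\ref{sec:ex} gives examples, including an approximation scheme for permanents of complex matrices near the identity.

\section{Approximating the partition function}\label{sec:main}

Write $\bar h=\max_i\|H_i\|$, and let $\|\cdot\|_F$ denote the Frobenius norm. We regard $p$ and $q$ as fixed, and assume that each $H_i$ is given in an eigenbasis of vectors of definite parity. Running times count arithmetic operations and random draws; finite precision is discussed in Remark~\ref{rem:bits}.

\begin{theorem}\label{thm:main}
For all $p,q$ there is $c>0$ with the following property. Let $H$ be a spin or fermion Hamiltonian as in \eqref{eq:H}, let $\beta>0$ and $0<\delta<1$, and assume \eqref{eq:cond}. Then a classical randomized algorithm returns $\widehat Z$ such that $|\widehat Z-Z|\le\delta Z$ with probability at least $1-\delta$, in time polynomial in $n$, $\beta\bar h$ and $1/\delta$.
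\end{theorem}

We first state two results on which the proof rests. They involve variables $\xi_1,\xi_2,\dots$ that either all commute or all anticommute. In the signs $\pm$ and $\mp$, the upper choice refers to the commuting case. For a complex matrix $C$ with $C^T=\pm C$, the \emph{contraction} $\langle\,\cdot\,\rangle_C$ is the linear functional on polynomials given by Wick's rule. Thus $\langle1\rangle_C=1$, monomials of odd degree give $0$, and $\langle\xi_{k_1}\cdots\xi_{k_{2m}}\rangle_C$ is the hafnian, respectively the Pfaffian, of $(C_{k_rk_s})_{r,s}$.

\begin{definition}
A \emph{unit linear form} is $u^T\xi$ with $|u|_2\le1$, and a \emph{unit quadratic form} is $\xi^TB\xi$ with $\|B\|_F\le1$. The coefficients may be complex. An \emph{expansion} of an even polynomial $f$ is a finite sum
\[
f=1+\sum_\alpha\lambda_\alpha\,Q_{\alpha,1}\cdots Q_{\alpha,m_\alpha},\qquad\lambda_\alpha\ge0,\quad m_\alpha\ge1,
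\]
in which the $Q_{\alpha,j}$ are unit quadratic forms. The \emph{weight} of term $\alpha$ is $\lambda_\alpha(32m_\alpha)^{m_\alpha}$, and the weight of the expansion is the sum of these. The expansion \emph{can be sampled in time $t_0$} if, within that time, one can compute its weight and write down a random term chosen with probability proportional to its weight.
\end{definition}

A product of two unit linear forms is a unit quadratic form, and quadratic forms commute with everything. Hence any product of unit linear and unit quadratic forms with total degree $2m$ is a product of $m$ unit quadratic forms.

\begin{theorem}\label{thm:gauss}
Let the variables be divided into groups $\xi_v$, indexed by a finite set $\mathcal V$. Suppose that $C=\pm C^T$ has blocks $C_{vw}$ satisfying
\begin{equation}\label{eq:C}
\|C\|\le1,\qquad C_{ww}=0,\qquad\sum_v\|C_{vw}\|^2\le4\quad\text{for every }w.
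\end{equation}
Suppose that each $f_v(\xi_v)$ has an expansion of weight at most $1/4$. Then $\cZ=\langle\prod_vf_v\rangle_C$ is nonzero. If the expansions can be sampled in time $t_0$, then $\cZ$ can be approximated within relative error $\delta$, with probability at least $1-\delta$, in time polynomial in $t_0$, $1/\delta$ and the number of variables.
\end{theorem}

\begin{lemma}\label{lem:block}
Let $M$ be a power of $2$ and let $\mu>0$. Let $D,S^1,\dots,S^p$ be $q\times q$ matrices of norm at most $1$, with $D$ diagonal, and set
\[
U(\xi)=\prod_{t=1}^MD\Big(I+\sqrt{\frac{\mu}{pM}}\sum_{a=1}^p\xi_t^aS^a\Big),
\]
where the variables commute with the matrices. For $k\ge1$, the degree $k$ part of any entry of $U$ can be written as $\sum_\alpha\lambda_\alpha F_\alpha$, where $\lambda_\alpha\ge0$, each $F_\alpha$ is a product of unit linear and unit quadratic forms of total degree $k$, and
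\[
\sum_\alpha\lambda_\alpha\le(16q)^k(\mu/k)^{k/2}.
\]
In time polynomial in $M$ one can compute $\sum_\alpha\lambda_\alpha$ and draw $F_\alpha$ with probability proportional to $\lambda_\alpha$.
\end{lemma}

Theorem~\ref{thm:gauss} is proved in Subsections~\ref{sec:mass}--\ref{sec:mix}, and Lemma~\ref{lem:block} in Subsection~\ref{sec:block}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding constants, we may assume that $H_i$ is diagonal with eigenvalues $0=E_{i,0}\le E_{i,1}\le\dots\le E_{i,q-1}$. Put
\[
\varepsilon=pc\max\{1/\beta,\Delta\}\ge p\|J\|,\qquad L_0=\log(2^{16}q).
\]
We divide $[0,\beta]$ into $K$ blocks of length $L=\beta/K$. If $\beta\Delta<2L_0$, we take $K=1$. Otherwise we take $K=\lfloor\beta\Delta/L_0\rfloor\ge2$, so that $L_0\le L\Delta\le2L_0$. In both cases
\begin{equation}\label{eq:mu}
\mu:=p\varepsilon L\le2p^2L_0\,c .
\end{equation}
Each block is divided into $M$ slices of length $\tau=L/M$, where $M$ is a power of $2$.

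\medskip\noindent\emph{Discretizing time.} Let
\[
T=e^{-\tau\sum_iH_i}\sum_{\mathcal M}\prod_{\{i<j\}\in\mathcal M}\tau V_{ij},\qquad\Gamma=\sum_i\|H_i\|+\sum_{i<j}\|V_{ij}\|,
\]
where $\mathcal M$ runs over all matchings of the sites, including the empty one. As a power series in $\tau$, the operator $e^{\tau H}T$ has constant term $I$ and no linear term. Its coefficients are bounded in norm by those of $e^{2\tau\Gamma}$. Hence $T=e^{-\tau H}(I+E)$ with $\|E\|\le5\tau^2\Gamma^2$ whenever $\tau\Gamma\le1$. Expand $T^{KM}$ and apply H\"older's inequality, with each $e^{-\tau H}$ in the Schatten norm of order $KM$. For every operator $O$ this gives
\begin{equation}\label{eq:trotter}
\big|\tr(OT^{KM})-\tr(Oe^{-\beta H})\big|\le\|O\|\big(e^{5\beta^2\Gamma^2/KM}-1\big)Z .
\end{equation}
By \eqref{eq:cond}, both $K$ and $\beta\Gamma$ are polynomial in $n$ and $\beta\bar h$. So for a polynomially large $M$ it suffices to approximate $\tr T^{KM}$.

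\medskip\noindent\emph{Decoupling the sites.} For each site $i$ and slice $t$ introduce variables $\xi_{i,t}^1,\dots,\xi_{i,t}^p$, commuting for spins and anticommuting for fermions. Let
\[
\langle\xi_{i,t}^a\xi_{j,t'}^b\rangle=\mathbf 1_{t=t'}\,J_{ij}^{ab}/\varepsilon .
\]
This has the required symmetry, since $J^T=\pm J$. For the $r$th block define the $q\times q$ matrix of polynomials
\[
U_{i,r}=\prod_{t\text{ in block }r}e^{-\tau H_i}\Big(I+\sqrt{\tau\varepsilon}\sum_a\xi_{i,t}^aS_i^a\Big).
\]
Here the $S_i^a$ are ordinary matrices on $\CC^q$ and commute with the variables. This is the matrix of Lemma~\ref{lem:block}, with $\mu$ as in \eqref{eq:mu}. We claim that
\begin{equation}\label{eq:decouple}
\tr T^{KM}=\Big\langle\prod_i\tr(U_{i,1}\cdots U_{i,K})\Big\rangle .
\end{equation}
Both sides are sums over a matching for each slice, together with indices $a,b$ for each matched pair. For spins the terms agree at once. For fermions, sort the operators in a term on the left by site, keeping their order within each site. The trace vanishes unless every site carries an even number of odd factors, and in that case it is the product of the single-site traces times the sign of the sorting permutation. The same sign is produced by Wick's rule on the right.

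\medskip\noindent\emph{Cutting the time axis.} We take $\mathcal V$ to be the set of pairs $(i,r)$. If $K=1$, let $f_{i,1}=\tr U_{i,1}/\tr e^{-\beta H_i}$. Then \eqref{eq:decouple} is a known multiple of $\langle\prod_if_{i,1}\rangle$.

If $K\ge2$, we add variables that carry the state of a site from one block to the next. Fix $i$ and drop it from the notation. Call a state $s\in\{0,\dots,q-1\}$ even or odd according to its parity relative to the state $0$. Set $y_{r,0}=y'_{r,0}=1$, and for $s\ge1$ set
\[
y_{r,s}=\eta_{r,s},\quad y'_{r,s}=\eta'_{r,s}\quad(s\text{ odd}),\qquad
y_{r,s}=\eta_{r,s}\zeta_{r,s},\quad y'_{r,s}=\zeta'_{r,s}\eta'_{r,s}\quad(s\text{ even}).
\]
The new variables have the same commutation rule as the $\xi$'s. Their only nonzero contractions, up to transposition, are
\[
\langle\eta'_{r,s}\eta_{r+1,s}\rangle=\langle\zeta'_{r,s}\zeta_{r+1,s}\rangle=1\quad(r<K),\qquad
\langle\eta'_{K,s}\eta_{1,s}\rangle=\langle\zeta'_{K,s}\zeta_{1,s}\rangle=\pm1 .
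\]
Define
\[
f_r=\sum_{s,s'}y_{r,s}\,U_r^{ss'}\,y'_{r,s'}.
\]
Since the $S^a$ are odd, the entry $U_r^{ss'}$ is an even polynomial if $s,s'$ have the same parity, and an odd one otherwise. So $f_r$ is even, and its constant term is $1$. Now contract the new variables in $f_1\cdots f_K$. Each adjacent pair $y'_{r,s}y_{r+1,s'}$ gives $\mathbf 1_{s=s'}$. The outer pair $y_{1,s},y'_{K,s'}$ does too, because in the anticommuting case the sign from interchanging its members cancels the sign in the last contraction. The result is $\tr(U_1\cdots U_K)$. Therefore $\tr T^{KM}=\langle\prod_{i,r}f_{i,r}\rangle$.

\medskip\noindent\emph{Checking the hypotheses.} The matrix $C$ is a direct sum of copies of $J/\varepsilon$ and, if $K\ge2$, a signed permutation matrix. Thus $\|C\|\le1$, and its diagonal blocks vanish. Since $\sum_j\|J_{ji}\|_F^2\le p\|J\|^2\le\varepsilon^2$, and a block has at most two neighbors in time,
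\begin{equation}\label{eq:three}
\sum_v\|C_{vw}\|^2\le3 .
\end{equation}

Consider the degree $k\ge1$ part of an entry of $U_{i,r}$, multiplied by a monomial of degree at most $5$ so that the total degree is even, say $2m$. Then $2m\le k+5\le6k$, so
\[
(32m)^m\le(96k)^{(k+5)/2}\le C_0^kk^{k/2}
\]
for an absolute constant $C_0$. By Lemma~\ref{lem:block}, these terms have total weight at most
\begin{equation}\label{eq:wt}
\big(16C_0q\sqrt\mu\big)^k .
\end{equation}
Sum over $k\ge1$ and over the $q^2$ entries. By \eqref{eq:mu}, the result is at most $1/16$ if $c$ is small enough in terms of $p$ and $q$. For $K=1$ there are no other nonconstant terms, and the denominator of $f_{i,1}$ is at least $1$. For $K\ge2$ the remaining terms are $e^{-LE_{i,s}}y_{r,s}y'_{r,s}$ with $s\ge1$. They have degree at most $4$ and total weight at most $64^2qe^{-L\Delta}\le1/16$.

Each $f_{i,r}$ thus has an expansion of weight at most $1/8$. To sample it, choose the entry and the degree $k$ according to their weights, and then use Lemma~\ref{lem:block}. Theorem~\ref{thm:gauss} and \eqref{eq:trotter} complete the proof.
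\end{proof}

\subsection{Integrating out the Gaussian variables}\label{sec:mass}

We now work under the hypotheses of Theorem~\ref{thm:gauss}. If $\omega_1,\dots,\omega_m$ are independent uniform signs and $Q_1,\dots,Q_m$ commute, then
\[
\EE\Big[\omega_1\cdots\omega_m\Big(\sum_j\omega_jQ_j\Big)^m\Big]=m!\,Q_1\cdots Q_m .
\]
Draw a term of the expansion of $f_v$ in proportion to its weight, and write its factors as $Q_j=\xi_v^TB_j\xi_v$ for $1\le j\le m$. Let $\kappa$ be $\omega_1\cdots\omega_m$ times the weight of the whole expansion, and let
\[
B=\frac1{32m}\sum_j\omega_j(B_j\pm B_j^T).
\]
We call $(m,B,\kappa)$ a \emph{label} at $v$. It satisfies
\begin{equation}\label{eq:label}
\|B\|_F\le\frac1{16},\qquad|\kappa|\le\frac14,\qquad
f_v=1+\EE\Big[\frac{\kappa}{m!}\Big(\frac12\xi_v^TB\xi_v\Big)^m\Big].
\end{equation}

A \emph{mass configuration} is a block diagonal complex matrix $A=\bigoplus_vA_v$ with $A^T=\pm A$. We write $A^{v\to Y}$ for $A$ with $A_v$ replaced by $Y$, and define
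\[
\Omega=\{A:\|A_v\|_F\le1/16\text{ for all }v\},\qquad\cD=\{A:\|A_v\|_F<1/8\text{ for all }v\}.
\]
On $\cD$ define the holomorphic functions
\[
G(A)=(I-CA)^{-1}C,\qquad W(A)=\det(I-CA)^{\mp1/2}:=\exp\Big(\pm\frac12\sum_{k\ge1}\frac{\tr(CA)^k}{k}\Big).
\]
Note that $G^T=\pm G$ and that $W$ has no zeros. For every polynomial $F$,
\begin{equation}\label{eq:tilt}
\big\langle F\,e^{\xi^TA\xi/2}\big\rangle_C=W(A)\,\langle F\rangle_{G(A)}
\end{equation}
as power series in $A$. This is the usual Gaussian integral when $C$ is real and positive definite, and the usual Berezin integral when $C$ is antisymmetric and invertible (add a dummy variable if the dimension is odd). It holds for all $C$ because the coefficients on both sides are polynomials in $C$.

For $\varphi$ holomorphic on $\cD$, set
\[
(\Lambda_v\varphi)(A)=\varphi(A^{v\to0})+\EE\Big[\kappa\int_0^{2\pi}\varphi(A^{v\to e^{i\theta}B})\,e^{-im\theta}\frac{d\theta}{2\pi}\Big],
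\]
where the expectation is over the label at $v$. The result is holomorphic and does not depend on $A_v$. The $\Lambda_v$ commute, and $\Lambda_v1=1$. The integral extracts the coefficient of $z^m$ in $\varphi(A^{v\to zB})$.

For $\mathcal U\subseteq\mathcal V$, let $\Lambda_{\mathcal U}\varphi$ be the number obtained by applying $\Lambda_v$ for all $v\in\mathcal U$ and setting the other masses to $0$. This is integration against a finite complex measure on $\Omega_{\mathcal U}=\{A\in\Omega:A_v=0\text{ for }v\notin\mathcal U\}$. By \eqref{eq:label} and \eqref{eq:tilt},
\begin{equation}\label{eq:ZU}
\cZ_{\mathcal U}:=\Big\langle\prod_{v\in\mathcal U}f_v\Big\rangle_C=\Lambda_{\mathcal U}W .
\end{equation}

The next lemma is where the spectral condition takes the place of a bound on row sums.

\begin{lemma}\label{lem:res}
For $A\in\cD$ and every $v$, we have $\|G_{vv}(A)\|_F\le2/7$. If $A,A'\in\Omega$ differ at only one vertex, then
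\[
\sum_v\|G_{vv}(A)-G_{vv}(A')\|_F\le1 .
\]
\end{lemma}

\begin{proof}
Let $\Pi_w$ be the projection onto the variables at $w$. We have $\|G\|\le8/7$ and $G=C+GAC$. By \eqref{eq:C},
\[
\|AC\Pi_w\|_F^2\le\sum_v\|A_v\|_F^2\|C_{vw}\|^2\le\frac1{16},
\]
so $\|(G-C)\Pi_w\|_F\le2/7$. Since $C_{ww}=0$, the first claim follows. The triangle inequality in $\ell_2$ also gives
\[
\Big(\sum_v\|G_{vw}\|^2\Big)^{1/2}\le2+\frac27=\frac{16}7,
\]
and by transposition the same holds for $\sum_v\|G_{wv}\|^2$.

If $A$ and $A'$ differ only at $w$, the resolvent identity reads $G'-G=G(A'-A)G'$. By Cauchy--Schwarz,
\[
\sum_v\|G'_{vv}-G_{vv}\|_F\le\sum_v\|G_{vw}\|\,\|A'_w-A_w\|_F\,\|G'_{wv}\|\le\frac18\Big(\frac{16}7\Big)^2<1 .\qedhere
\]
\end{proof}

\subsection{A heat-bath update with positive probabilities}

Fix $A\in\cD$ and a vertex $v$. For $\|Y\|_F<1/8$ put
\begin{equation}\label{eq:rho}
\rho(Y)=\frac{W(A^{v\to Y})}{W(A)}=\det\big(I-G_{vv}(A)(Y-A_v)\big)^{\mp1/2}.
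\end{equation}
The second equality holds because $I-CA^{v\to Y}=(I-CA)\big(I-G(A^{v\to Y}-A)\big)$; the branch is the one equal to $1$ at $Y=A_v$. Given a label, write $\rho(zB)=\sum_j\rho_jz^j$ for $|z|<2$. The coefficient $\rho_0=\rho(0)$ does not depend on the label. Define
\[
R_v(A)=\frac{(\Lambda_vW)(A)}{W(A)}=\rho_0+\EE[\kappa\rho_m],
\]
and
\begin{equation}\label{eq:g}
g(\theta)=1+2\operatorname{Re}\sum_{k=1}^m\gamma_ke^{-ik\theta},\qquad\gamma_k=\frac{\kappa\,\rho_{m-k}}{R_v(A)}.
\end{equation}
The \emph{update at $v$} draws a fresh label, draws $\theta$ from $g(\theta)\,d\theta/2\pi$, and replaces $A_v$ by $e^{i\theta}B$. Let $P_v$ be its transition operator.

\begin{lemma}\label{lem:update}
For all $A\in\cD$ and all labels, the following hold.
\begin{enumerate}
\item The numbers $\rho_0+\kappa\rho_m$ and $R_v(A)$ lie within $1/10$ of $1$. The function $g$ does not depend on $A_v$, has mean $1$, and satisfies $1/3\le g\le5/3$. In particular, $P_v$ is a Markov kernel.
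\item If $\varphi$ is holomorphic on $\cD$, then $P_v\varphi=\Lambda_v(W\varphi)/\Lambda_vW$, which is again holomorphic.
\item If $A'\in\cD$ has $A'_v=A_v$, and $g'$ is defined from $A'$ and the same label, then $|g-g'|\le\frac13\|G_{vv}(A)-G_{vv}(A')\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=G_{vv}(A)(Y-A_v)$. By Lemma~\ref{lem:res}, the trace norm of $X$ is at most $\frac27\cdot\frac14=\frac1{14}$. Since $\log\rho=\pm\frac12\sum_k\tr X^k/k$, we get $|\log\rho|\le1/26$, and so $|\rho-1|\le1/20$. Cauchy's estimate on $|z|<2$ yields
\[
|\rho_0-1|\le\frac1{20},\qquad|\rho_j|\le\frac{2^{-j}}{20}\quad(j\ge1),\qquad\sum_j|\rho_j|\le1.1 .
\]
Thus $|\rho_0+\kappa\rho_m-1|\le1/10$, the same holds for its mean $R_v$, and
\[
\sum_k|\gamma_k|\le\frac14\cdot\frac{1.1}{0.9}<\frac13 .
\]
Changing $A_v$ multiplies $\rho$ and $R_v$ by the same constant, so it leaves the $\gamma_k$ unchanged. This proves the first claim.

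For the second, write $\varphi(A^{v\to zB})=\sum_k\varphi_kz^k$, and note that $\varphi_0$ does not depend on the label. Multiplying the two power series,
\[
\frac{\Lambda_v(W\varphi)}{W}=\rho_0\varphi_0+\EE\Big[\kappa\sum_{k=0}^m\rho_{m-k}\varphi_k\Big]
=R_v\Big(\varphi_0+\EE\sum_{k=1}^m\gamma_k\varphi_k\Big).
\]
On the other hand, $\theta\mapsto\varphi(A^{v\to e^{i\theta}B})$ has no negative Fourier coefficients. Its integral against $g(\theta)\,d\theta/2\pi$ is therefore $\varphi_0+\sum_{k=1}^m\gamma_k\varphi_k$, as required.

For the third, put $d=\|G_{vv}(A)-G_{vv}(A')\|_F$. The trace norm of $X-X'$ is at most $d/4$, so
\[
|\log\rho-\log\rho'|\le\frac12\cdot\frac d4\sum_{k\ge1}14^{-(k-1)}=\frac{7d}{52},\qquad
|\rho-\rho'|\le e^{1/26}\,\frac{7d}{52}\le\frac d7 .
\]
Hence $|\rho_j-\rho'_j|\le2^{-j}d/7$ and $|R_v-R'_v|\le9d/56$. It follows that
\[
\sum_k|\gamma_k-\gamma'_k|\le\frac14\Big(\frac{2d/7}{0.9}+\frac{1.1\cdot9d/56}{0.81}\Big)\le\frac d6 .\qedhere
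\]
\end{proof}

\subsection{Mixing and the proof of Theorem \ref{thm:gauss}}\label{sec:mix}

For $\mathcal U\subseteq\mathcal V$ with $u=|\mathcal U|\ge1$, consider the Markov chain $P=u^{-1}\sum_{v\in\mathcal U}P_v$ on $\Omega_{\mathcal U}$. Let $\Lip(\varphi)$ be the supremum of $|\varphi(A)-\varphi(A')|$ over pairs in $\Omega_{\mathcal U}$ that differ at one vertex.

\begin{lemma}\label{lem:mix}
For every bounded measurable $\varphi$ on $\Omega_{\mathcal U}$ there is a constant $\pi_{\mathcal U}(\varphi)$ such that
\begin{equation}\label{eq:mix}
\sup_{\Omega_{\mathcal U}}|P^t\varphi-\pi_{\mathcal U}(\varphi)|\le u\,e^{-t/2u}\Lip(\varphi).
\end{equation}
Moreover $\cZ_{\mathcal U}\ne0$, and for $\varphi$ holomorphic on $\cD$,
\begin{equation}\label{eq:exact}
\pi_{\mathcal U}(\varphi)=\Lambda_{\mathcal U}(W\varphi)/\cZ_{\mathcal U}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A,A'$ differ only at $w$. Then $P_w\varphi(A)=P_w\varphi(A')$. For $v\ne w$, write $Y=e^{i\theta}B$ and use that $g-g'$ has mean zero:
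\begin{align*}
P_v\varphi(A)-P_v\varphi(A')={}&\EE\int\big[\varphi(A^{v\to Y})-\varphi(A'^{\,v\to Y})\big]\,g\,\frac{d\theta}{2\pi}\\
&+\EE\int\big[\varphi(A'^{\,v\to Y})-\varphi(A')\big](g-g')\,\frac{d\theta}{2\pi}.
\end{align*}
By Lemma~\ref{lem:update}, the modulus is at most $\big(1+\frac13\|G_{vv}(A)-G_{vv}(A')\|_F\big)\Lip(\varphi)$. Summing over $v$ and applying Lemma~\ref{lem:res},
\[
\Lip(P\varphi)\le\frac{u-1+1/3}{u}\Lip(\varphi)\le e^{-1/2u}\Lip(\varphi).
\]
Because $P$ is a Markov kernel, the closed convex hull of the range of $P^t\varphi$ decreases with $t$. Its diameter is at most $u\Lip(P^t\varphi)$. This proves \eqref{eq:mix}.

Now let $\varphi$ be holomorphic. Since $P_v\varphi$ does not depend on $A_v$, Lemma~\ref{lem:update} gives
\[
\Lambda_v(W\,P_v\varphi)=(P_v\varphi)\,\Lambda_vW=\Lambda_v(W\varphi).
\]
Consequently $\Lambda_{\mathcal U}(W\,P^t\varphi)=\Lambda_{\mathcal U}(W\varphi)$ for all $t$. Letting $t\to\infty$ and using \eqref{eq:mix} and \eqref{eq:ZU}, we obtain $\Lambda_{\mathcal U}(W\varphi)=\pi_{\mathcal U}(\varphi)\cZ_{\mathcal U}$. For $\varphi=1/W$ the left side equals $1$, so $\cZ_{\mathcal U}\ne0$.
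\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Lemma~\ref{lem:mix} shows that $\cZ\ne0$. Let $N=|\mathcal V|$ and add the vertices one at a time, starting from $\cZ_\emptyset=1$. For $v\notin\mathcal U$, \eqref{eq:exact} gives
\[
\frac{\cZ_{\mathcal U\cup\{v\}}}{\cZ_{\mathcal U}}=\frac{\Lambda_{\mathcal U}(WR_v)}{\cZ_{\mathcal U}}=\pi_{\mathcal U}(R_v),
\]
where $\pi_\emptyset$ is evaluation at $0$. This ratio lies within $1/10$ of $1$. It therefore suffices to estimate each of the $N$ ratios within $\delta/3N$, with failure probability at most $\delta/N$.

To do so, run the chain from $A=0$ for $t=O(N\log(2N/\delta))$ steps, draw a label at $v$, and output $\rho_0+\kappa\rho_m$. The output always lies within $1/10$ of $1$. By \eqref{eq:mix}, its mean is within $\delta/12N$ of the ratio.

It remains to implement a step. The matrix $G(A)$ and the coefficients $\rho_0,\dots,\rho_m$ are obtained from \eqref{eq:rho} by linear algebra and power series arithmetic. The angle is drawn from an explicit trigonometric polynomial. The only quantity not directly available is the normalizer $R_v(A)$ of the vertex being updated. Replace it by the average $\widehat R$ of $\rho_0+\kappa\rho_m$ over $\ell$ independent labels. Then $|\widehat R-1|\le1/10$, so \eqref{eq:g} remains a probability density, and it changes by at most $|\widehat R-R_v|$ uniformly. Since $\EE|\widehat R-R_v|\le\ell^{-1/2}$, the law of the whole run changes by at most $t\ell^{-1/2}$ in total variation. Taking $\ell\ge(12Nt/\delta)^2$ makes the total bias at most $\delta/6N$. By Chebyshev's inequality, the average of $O(N^3/\delta^3)$ independent runs has the required accuracy.
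\end{proof}

\begin{remark}\label{rem:bits}
The matrices inverted in a step lie within $1/8$ of the identity, and $g$ is a Lipschitz function of the state and the label matrix. Rounding to polynomially many bits therefore changes each step by an exponentially small amount. So for rational inputs the running time is also polynomial in the bit model.
\end{remark}

\subsection{Time-ordered products}\label{sec:block}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For a dyadic interval $\mathcal I$ of slices, let $U_{\mathcal I,k}$ be the degree $k$ part of the product over $t\in\mathcal I$. Put $\mu_{\mathcal I}=\mu|\mathcal I|/M$. We expand each entry of $U_{\mathcal I,k}$ with a total coefficient $N(|\mathcal I|,k)$ that does not depend on the entry.

The matrix $U_{\mathcal I,0}$ is diagonal, with entries of modulus at most $1$. An entry of $U_{\mathcal I,1}$ has $p|\mathcal I|$ coefficients of modulus at most $\sqrt{\mu/pM}$, so it is $\mu_{\mathcal I}^{1/2}$ times a unit linear form. Likewise, an entry of $U_{\mathcal I,2}$ is $\mu_{\mathcal I}$ times a unit quadratic form. We leave these as single terms.

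For $k\ge3$, the matrix $U_{\mathcal I,k}$ vanishes if $|\mathcal I|=1$, and we set $N(1,k)=0$. Otherwise split $\mathcal I$ into halves $\mathcal I',\mathcal I''$ and expand recursively in
\[
U_{\mathcal I,k}^{ss'}=\sum_{j=0}^k\sum_{s''}U_{\mathcal I',j}^{ss''}\,U_{\mathcal I'',k-j}^{s''s'} .
\]
For $j=0$ and $j=k$ only one $s''$ contributes, and the scalar factor can be absorbed into one of the forms. Thus
\begin{equation}\label{eq:rec}
N(2l,k)=2N(l,k)+q\sum_{j=1}^{k-1}N(l,j)N(l,k-j),\qquad k\ge3 .
\end{equation}
These numbers vanish for $k>2M$ and can be tabulated in polynomial time. A term is drawn by descending the dyadic tree, choosing $j$ and $s''$ with the probabilities given by \eqref{eq:rec}.

To bound them, define $n_1=n_2=1$ and
\[
(2^{k/2}-2)\,n_k=q\sum_{j=1}^{k-1}n_jn_{k-j},\qquad k\ge3 .
\]
Induction on $|\mathcal I|$ in \eqref{eq:rec} gives $N(|\mathcal I|,k)\le n_k\mu_{\mathcal I}^{k/2}$. Put $b_k=k^{k/2}n_k$. By convexity of $x\log x$, we have $j^j(k-j)^{k-j}\ge(k/2)^k$. Also $2^{k/2}/(2^{k/2}-2)\le4$ for $k\ge3$, and $b_2=2$. Hence
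\[
b_1=1,\qquad b_k\le4q\sum_{j=1}^{k-1}b_jb_{k-j}\quad(k\ge2).
\]
Comparison with the recursion for the Catalan numbers gives $b_k\le(4q)^{k-1}4^{k-1}\le(16q)^k$.
\end{proof}

\section{Consequences for energies and correlations}\label{sec:cons}

When the coupling is small compared with $\Delta$, condition \eqref{eq:cond} holds at every temperature. Since the running time is polynomial in $\beta$, we can reach the ground-state energy.

\begin{corollary}
If $\|J\|\le c\Delta$, then the lowest eigenvalue $E_0$ of $H$ can be estimated within additive error $\delta$, with probability at least $3/4$, in classical time polynomial in $n$ and $\bar h/\delta$.
\end{corollary}

\begin{proof}
We have $0\le\log Z+\beta E_0\le n\log q$. Take $\beta=(n\log q+1)/\delta$, approximate $Z$ within relative error $1/4$, and return $-\beta^{-1}\log|\widehat Z|$.
\end{proof}

The same construction gives correlation functions on up to logarithmically many sites in polynomial time.

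\begin{corollary}
Assume \eqref{eq:cond}. Let $O=O_1\cdots O_k$, where the $O_i$ act on distinct sites, have norm at most $1$, and are each even or odd. Then $\tr(Oe^{-\beta H})/Z$ can be estimated within $\delta$, with probability at least $3/4$, in classical time polynomial in $n$, $\beta\bar h$, $2^k$ and $1/\delta$.
\end{corollary}

\begin{proof}
Label the sites so that $O_i$ acts on site $i$. If the number of odd factors is odd, the expectation vanishes, because $H$ commutes with the total parity. Otherwise group the odd factors into consecutive pairs. This writes $O=\mathcal O_1\cdots\mathcal O_l$, where the $\mathcal O_j$ commute and each is an even factor or a pair. Set
\[
Z(x)=\tr\Big(\prod_j(I+x^2\mathcal O_j)\,T^{KM}\Big).
\]
To represent $Z(x)$ as a contraction, multiply $U_{i,1}$ on the left by $I+x^2O_i$ if $O_i$ is even. If $O_i$ is odd, multiply it by $I+x\chi_iO_i$, where $\chi_i$ is a new variable and $\langle\chi_i\chi_j\rangle=1$ for each pair $i<j$. The proof of \eqref{eq:decouple} applies with this additional slice. The norm of $C$ is still at most $1$, and the sum in \eqref{eq:three} increases by at most $1$, so \eqref{eq:C} holds.

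The polynomial $f_{i,1}$ remains even, and its constant term becomes $1+O(|x|^2)$. Each new nonconstant term has a factor $x$ or $x^2$, and contains at most five variables other than the $\xi$'s. By \eqref{eq:wt}, these terms have total weight $O(|x|)$, with a constant depending only on $p$ and $q$. The original weight was at most $1/8$. So, after division by the constant term, Theorem~\ref{thm:gauss} applies for $|x|=x_0$, where $x_0=x_0(p,q)\in(0,1)$.

As a polynomial in $x^2$, the function $Z(x)$ has degree at most $l$, and its coefficient of $x^{2l}$ is $\tr(OT^{KM})$. This coefficient is the average of $x^{-2l}Z(x)$ over $l+1$ equally spaced values of $x^2$ on the circle of radius $x_0^2$. By \eqref{eq:trotter}, $|Z(x)|\le2^{k+1}Z$ for polynomially large $M$. It thus suffices to estimate $Z$ and these values with relative error a small multiple of $\delta(x_0^2/2)^k$, and to apply \eqref{eq:trotter} once more.
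\end{proof}

\section{A decomposition theorem}\label{sec:dec}

The needle decomposition of \cite{EKZ} writes an Ising measure as a mixture of simpler measures that obey the same spectral bound. The proof above yields a counterpart for complex weights. The components are Gaussian functionals with complex covariance, but the mixing measure is positive.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:gauss}, there is a probability measure $\pi$ on $\Omega$ such that, for every polynomial $F$,
\[
\frac{\langle F\prod_vf_v\rangle_C}{\langle\prod_vf_v\rangle_C}=\int\langle F\rangle_{G(A)}\,d\pi(A).
\]
Every covariance in the mixture satisfies $\|G(A)\|\le16/15$.
\end{theorem}

\begin{proof}
The set $\Omega$ is compact. By \eqref{eq:mix} with $\mathcal U=\mathcal V$, the laws of the chain converge weakly to a probability measure $\pi$. The function $\varphi(A)=\langle F\rangle_{G(A)}$ is holomorphic on $\cD$. By \eqref{eq:label} and \eqref{eq:tilt}, the numerator equals $\Lambda_{\mathcal V}(W\varphi)$, and \eqref{eq:exact} gives the identity. The norm bound follows from $\|CA\|\le1/16$.
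\end{proof}

\section{Some examples}\label{sec:ex}

\paragraph{Quantum spin glasses.} Let
\[
H=-\sum_ih_i\sigma_i^z-\sum_{i<j}\ \sum_{a,b\in\{x,y\}}J_{ij}^{ab}\sigma_i^a\sigma_j^b ,
\]
so that $\Delta=2\min_i|h_i|$. Equivalently, $H$ describes hard-core bosons with arbitrary complex hopping and pairing amplitudes. If the $J_{ij}^{ab}$ with $i<j$ are independent $\mathcal N(0,g^2/n)$ variables, then $\|J\|\le3g$ with high probability, while the row sums are of order $g\sqrt n$. Theorem~\ref{thm:main} applies when $g$ is at most a constant times $\max\{1/\beta,\min_i|h_i|\}$. Keeping only the $\sigma^x\sigma^x$ couplings gives the quantum Sherrington--Kirkpatrick model.

\begin{remark}
With $h=0$ and only $\sigma^x\sigma^x$ couplings, $Z$ is a classical Ising partition function and \eqref{eq:cond} reads $\beta\|J\|\le c$. Approximating $Z$ is NP-hard once the spectrum of $\beta J$ may fill an interval of any fixed length greater than $1$ \cite{GKK}. So, unless $\mathrm{NP}=\mathrm{RP}$, the bound on $\beta\|J\|$ can be improved by at most a constant factor.
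\end{remark}

\paragraph{The Hubbard model.} Let
\[
H=\sum_{i\ne j,\,\sigma}t_{ij}\,c_{i\sigma}^\dagger c_{j\sigma}+\sum_i\big(u_in_{i\uparrow}n_{i\downarrow}-\nu_i(n_{i\uparrow}+n_{i\downarrow})\big),
\]
with $t$ an arbitrary Hermitian matrix with zero diagonal. Here $p=q=4$ and $\|J\|=\|t\|/2$. Theorem~\ref{thm:main} applies whenever $\beta\|t\|\le2c$, for interactions $u_i$ of either sign and any chemical potentials $\nu_i$. Their sizes affect only the running time, polynomially. This includes all-to-all random hopping at a temperature independent of $n$.

It also improves on row-sum conditions for lattices with frustrated hopping. Consider unit hopping on a box in $\mathbb Z^d$ with flux $\pi$ through every plaquette. The hopping terms in different directions anticommute, so $\|t\|\le2\sqrt d$, whereas the row sums are as large as $2d$.

If every site has a nondegenerate ground state and $\|t\|\le2c\Delta$, then all temperatures are covered. This last case does not include the spin-symmetric Mott insulator, for which $\Delta=0$.

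\paragraph{Permanents near the identity.} Let $X$ be a complex matrix with $\|X-I\|\le1/300$. Dividing each row by its diagonal entry gives a matrix $I+Y$, where $Y$ has zero diagonal and $\|Y\|\le2/299<1/128$. Take commuting variables $\xi_i,\xi'_i$ whose only nonzero contractions are $\langle\xi_i\xi'_j\rangle=128\,Y_{ij}$. Expanding over principal submatrices,
\[
\per(I+Y)=\sum_{\mathcal S}\per Y_{\mathcal S}=\Big\langle\prod_i\big(1+\xi_i\xi'_i/128\big)\Big\rangle .
\]
Each factor has weight $1/4$, and \eqref{eq:C} holds. Theorem~\ref{thm:gauss} therefore approximates $\per X$ within relative error $\delta$ in randomized time polynomial in $n$ and $1/\delta$. For comparison, Barvinok \cite{Ba} gave a deterministic quasi-polynomial algorithm for complex matrices in which the row sums of $|X-I|$ are bounded by a constant less than $1$.

\end{document}
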